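\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Xh}{\widehat{X}}
\newcommand{\Wh}{\widehat{W}}
\newcommand{\Hh}{\widehat{H}}
\newcommand{\fro}[1]{\lVert #1\rVert_F}
\newcommand{\base}{\mathrm{BASE}}
\newcommand{\qep}{\mathrm{QEP}}
\DeclareMathOperator{\tr}{tr}

\title{Why Does Compensation Help in a Quantized Linear Network?\\
A Short Proof from the Mean Activation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a network is quantized layer by layer, each layer can be corrected for the error already present in its input. Guo proved that in a linear network such corrections, with prescribed strengths in $[0,1]$, do not increase the mean-square output error, provided that the rounding errors are conditionally centred and have a fixed second-moment map. That proof is a joint induction on the second moments of the error and of the activation, supported by a quadratic matrix identity. We give a simpler proof of the full theorem. The mean of the quantized activation is the original activation multiplied by an average of orthogonal projections. Consequently the error moment satisfies a monotone recursive inequality of its own, in which the uncorrected scheme attains equality. The matrix identity, the recursions for the activation moment and the joint induction are no longer needed. The same formula for the mean gives the exact gain by one recursion in place of two.
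\end{abstract}

\section{Introduction}

In layer-wise post-training quantization the weight matrices of a trained network are rounded in sequence, with a calibration input as a guide \cite{gptq}. By the time a layer is reached, its input has been perturbed by all earlier roundings. A number of methods therefore refit the layer so that the perturbed input produces the original output as nearly as possible \cite{qep,gptaq,qronos,watersic}. We use the formulation of Arai and Ichikawa \cite{qep}, and write QEP for the corrected scheme and BASE for the uncorrected one.

Why should this refit help at the output of the network? It reduces the inherited error, being a least-squares fit. But it also changes the activations, and later rounding errors are multiplied by these. One has to exclude that the correction is paid for by larger noise further on.

Error bounds for particular compensating algorithms are given in \cite{spfq,qronostheory}. The comparison of the two schemes is due to Guo \cite[Theorem~8]{guo}, whose proof is the only earlier one we know. It propagates the second moment $C_l$ of the error together with the second moment $G_l$ of the activation. For an original input $X$, a quantized input $Z$ with row-space projection $P$, and $T=(1-\alpha)Z+\alpha XP$, the step for $G_l$ rests on the identity
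\begin{equation}\label{eq:old}
(1-\alpha)ZZ^\top+\alpha XX^\top-TT^\top
=\alpha X(I-P)X^\top+\alpha(1-\alpha)(Z-XP)(Z-XP)^\top .
\end{equation}
Two coupled inequalities for QEP are then compared with two recursions for BASE.

We show that $G_l$ need not be propagated. The difference $G_l-C_l$ depends only on the \emph{mean} of the activation, and the mean can be written down. It shows that any bias introduced by the correction is a shrinkage, which can only reduce later noise.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textbf{A proof that propagates one second moment} (Sections~\ref{sec:onelayer} and~\ref{sec:network}). Theorem~\ref{thm:linear} is \cite[Theorem~8]{guo}, with the same hypotheses and all its conclusions. The new step is the formula \eqref{eq:mean} for the mean. No result of \cite{guo} is invoked.
\item \textbf{What the mean explains} (Sections~\ref{sec:network} and~\ref{sec:damping}). The formula decouples the recursions for the exact gain (Proposition~\ref{prop:gain}). With a damped correction the mean can grow, and the comparison can fail (Example~\ref{ex:damping}). Neither statement is needed for the theorem.
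\end{enumerate}

We fix the model in Section~\ref{sec:setting}, write out one layer in Section~\ref{sec:onelayer}, and pass to the network in Section~\ref{sec:network}.

\paragraph{Scope.} The theorem is Guo's. So are the one-layer formulas and the error recursion, which we derive again. The contribution is the way that recursion is closed.

\section{Setting}\label{sec:setting}

We keep the notation of \cite{guo,qep}. Fix a calibration matrix $X_1$, whose columns are samples, and real weight matrices $W_1,\dots,W_L$ of compatible, possibly rectangular, shapes. The original and the quantized activations are
\[
X_{l+1}=W_lX_l,\qquad \Xh_1=X_1,\qquad \Xh_{l+1}=\Wh_l\Xh_l .
\]
With $\delta_l=X_l-\Xh_l$ and $\Hh_l=\Xh_l\Xh_l^\top$, the quantized weights of QEP are
\begin{equation}\label{eq:weights}
\Wh_l=W_l+\alpha_lW_l\delta_l\Xh_l^\top\Hh_l^{-1}+E_l ,
\end{equation}
where $\alpha_l$ is the strength and $E_l$ the random rounding error. The middle term is omitted when $\alpha_l=0$. BASE is the case in which all strengths vanish; its rounding errors need not be those of QEP.

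In either scheme, $\F_l$ is the $\sigma$-field of everything that precedes the rounding of layer $l$, so that $\Xh_l$ is $\F_l$-measurable. We write $\preceq$ for the positive semidefinite order on symmetric matrices, and call a linear map positive if it preserves this order. The hypotheses are as follows.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=2pt]
\item The strengths are deterministic and lie in $[0,1]$. Along QEP, $\Hh_l$ is almost surely invertible whenever $\alpha_l>0$.
\item There are deterministic positive linear maps $\Psi_l$, shared by the two schemes, such that in each scheme
\[
\E[E_l\mid\F_l]=0,\qquad \E[E_lTE_l^\top\mid\F_l]=\Psi_l(T)
\]
for all $l$ and all bounded $\F_l$-measurable $T\succeq0$.
\end{enumerate}
The quantities to be compared are
\[
C_l=\E\bigl[\delta_l\delta_l^\top\bigr],\qquad G_l=\E\bigl[\Xh_l\Xh_l^\top\bigr].
\]
A superscript indicates the scheme. A formula without superscripts holds for both.

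\paragraph{Summary of the simplification.} Table~\ref{tab:map} sets the two proofs side by side. The earlier one already uses the mean of BASE. Computing the mean for arbitrary strengths takes hardly longer, and it replaces all the work on $G_l$.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Ingredient & Proof in \cite{guo} & Proof given here\\
\midrule
Contraction of the inherited error & used & used\\
Mean activation & for BASE & for any strengths\\
Quadratic identity \eqref{eq:old} & used & not used\\
Recursions for $G_l$ & one for each scheme & none\\
Induction comparing the schemes & on the pair $(C_l,G_l)$ & on $C_l$\\
Finiteness of the moments & \eqref{eq:old}, truncation, adjoint of $\Psi_l$ & hypothesis (b) at $T=I$\\
\bottomrule
\end{tabular}
\caption{What is kept and what is removed.}\label{tab:map}
\end{table}

\section{One layer: the step and its noise}\label{sec:onelayer}

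Assume (a) and (b). Put $P_l=\Xh_l^\top\Hh_l^{-1}\Xh_l$ if $\alpha_l>0$, and $P_l=I$ otherwise. In both cases $P_l$ is an $\F_l$-measurable orthogonal projection with $\Xh_lP_l=\Xh_l$. By \eqref{eq:weights}, $\Xh_{l+1}=W_l\Xh_l+\alpha_lW_l\delta_lP_l+E_l\Xh_l$, which we write in two ways:
\begin{align}
\Xh_{l+1}&=(1-\alpha_l)\,W_l\Xh_l+\alpha_lX_{l+1}P_l+E_l\Xh_l,\label{eq:stepX}\\
\delta_{l+1}&=W_l\delta_l(I-\alpha_lP_l)-E_l\Xh_l.\label{eq:stepD}
\end{align}

Taking $T=I$ in (b) gives $\E[\fro{E_l}^2\mid\F_l]=\tr\Psi_l(I)$, so $\E\fro{E_l\Xh_l}^2\le\tr\Psi_l(I)\cdot\E\fro{\Xh_l}^2$. By \eqref{eq:stepX}, square integrability therefore passes from $\Xh_l$ to $\Xh_{l+1}$, and all $C_l$ and $G_l$ are finite. The noise term satisfies
\begin{equation}\label{eq:noise}
\E[E_l\Xh_l\mid\F_l]=0,\qquad \E\bigl[(E_l\Xh_l)(E_l\Xh_l)^\top\bigr]=\Psi_l(G_l).
\end{equation}
For the second relation, apply (b) to the bounded matrix $T=\Hh_l/(1+\tr\Hh_l)$, cancel the $\F_l$-measurable denominator, and take expectations.

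\section{Linear networks}\label{sec:network}

We use \eqref{eq:stepX} for the first moment and \eqref{eq:stepD} for the second.

\begin{theorem}[Linear networks; Guo]\label{thm:linear}
Under \textup{(a)} and \textup{(b)}, the moments $C_l$ and $G_l$ of both schemes are finite, and for $1\le l\le L+1$,
\[
C_l^{\qep}\preceq C_l^{\base},\qquad G_l^{\qep}\preceq G_l^{\base}.
\]
In particular $\E\fro{\delta_{L+1}^{\qep}}^2\le\E\fro{\delta_{L+1}^{\base}}^2$.
\end{theorem}

\begin{proof}
Finiteness was shown in Section~\ref{sec:onelayer}.

\emph{The mean.} The expectation of \eqref{eq:stepX} is $\E\Xh_{l+1}=(1-\alpha_l)W_l\,\E\Xh_l+\alpha_lX_{l+1}\,\E P_l$. Since $W_lX_l=X_{l+1}$, this recursion is solved by
\begin{equation}\label{eq:mean}
\E\Xh_l=X_lM_l,\qquad\text{where}\quad M_1=I,\quad M_{l+1}=(1-\alpha_l)M_l+\alpha_l\,\E P_l .
\end{equation}
As an average of orthogonal projections, $M_l$ is symmetric and $M_l\preceq I$; for BASE, $M_l=I$. Expanding $C_l=\E[(X_l-\Xh_l)(X_l-\Xh_l)^\top]$ now gives
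\begin{equation}\label{eq:G}
G_l=C_l+X_l(2M_l-I)X_l^\top\preceq C_l+X_lX_l^\top,
\end{equation}
with equality for BASE.

\emph{The error.} The first term of \eqref{eq:stepD} is $\F_l$-measurable, so by \eqref{eq:noise} the cross terms in $C_{l+1}$ vanish. Using $(I-\alpha_lP_l)^2\preceq I$ and \eqref{eq:G},
\begin{equation}\label{eq:C}
\begin{aligned}
C_{l+1}&=W_l\,\E\bigl[\delta_l(I-\alpha_lP_l)^2\delta_l^\top\bigr]W_l^\top+\Psi_l(G_l)\\
&\preceq W_lC_lW_l^\top+\Psi_l\bigl(C_l+X_lX_l^\top\bigr),
\end{aligned}
\end{equation}
again with equality for BASE. The last expression is an order-preserving function of $C_l$, the same function for both schemes, and both start from $C_1=0$. Hence $C_l^{\qep}\preceq C_l^{\base}$ for all $l$, and the trace at $l=L+1$ compares the output errors. Finally, by \eqref{eq:G},
\[
G_l^{\qep}\preceq C_l^{\qep}+X_lX_l^\top\preceq C_l^{\base}+X_lX_l^\top=G_l^{\base}.\qedhere
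\]
\end{proof}

The projection $P_l$ is a nonlinear function of $\Xh_l$, but in \eqref{eq:stepX} it multiplies only the deterministic matrix $X_{l+1}$. This is why the mean can be computed. Nothing is assumed about the row spaces of $X_l$ and $\Xh_l$, and QEP may well be biased. Invertibility of $\Hh_l$ serves only to define $P_l$, so the variant with a pseudo-inverse mentioned in \cite{guo} is covered too.

The equalities in \eqref{eq:G} and \eqref{eq:C} also measure the improvement.

\begin{proposition}[The gain by one recursion]\label{prop:gain}
Assume \textup{(a)} and \textup{(b)}. Let $\Delta_l=C_l^{\base}-C_l^{\qep}$, and let $M_l$ and $S_l=\alpha_l(2-\alpha_l)W_l\,\E[\delta_lP_l\delta_l^\top]W_l^\top$ be computed along QEP. Then $\Delta_1=0$ and
\begin{align*}
G_l^{\base}-G_l^{\qep}&=\Delta_l+2X_l(I-M_l)X_l^\top,\\
\Delta_{l+1}&=W_l\Delta_lW_l^\top+\Psi_l\bigl(\Delta_l+2X_l(I-M_l)X_l^\top\bigr)+S_l ,
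\end{align*}
all terms being positive semidefinite.
\end{proposition}

\begin{proof}
Subtract the equalities in \eqref{eq:G} and \eqref{eq:C} for QEP from those for BASE, and use $(I-\alpha_lP_l)^2=I-\alpha_l(2-\alpha_l)P_l$. The signs follow from $P_l\succeq0$, $M_l\preceq I$ and Theorem~\ref{thm:linear}.
\end{proof}

In \cite[Proposition~9]{guo} the difference $G_l^{\base}-G_l^{\qep}$ has a recursion of its own. Here it is the gain in error plus an explicit shrinkage term. In particular $G_l^{\base}-G_l^{\qep}\succeq C_l^{\base}-C_l^{\qep}$, which sharpens the second ordering of the theorem.

\section{Damping: contraction alone is not enough}\label{sec:damping}

Could the step on the mean be dropped as well? Replace $\Hh_l^{-1}$ in \eqref{eq:weights} by $(\Hh_l+\lambda I)^{-1}$ with $\lambda>0$, a case left open in \cite[Section~11]{guo}. Then \eqref{eq:stepD} holds with $P_l=\Xh_l^\top(\Hh_l+\lambda I)^{-1}\Xh_l$, and $0\preceq P_l\preceq I$, so the inherited error is still contracted. But the relation $\Xh_lP_l=\Xh_l$ is lost, and with it \eqref{eq:mean}.

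\begin{example}[The comparison can fail with damping]\label{ex:damping}
Take $L=3$, $\lambda=16$, strengths $(0,1,0)$, $X_1=I_2$, and
\[
W_1=\begin{pmatrix}3&0\\5&\eta\end{pmatrix},\quad W_2=(1,0),\quad W_3=1,\qquad
E_1=s\begin{pmatrix}1&0\\-5&0\end{pmatrix},\quad E_2=0,\quad E_3=2s',
\]
where $s,s'$ are independent fair signs. Each $E_l$ is a fixed matrix $A_l$ times a fresh sign, so (b) holds with $\Psi_l(T)=A_lTA_l^\top$. For $\eta\neq0$, (a) holds because $\det\Xh_2=(3+s)\eta$. In both schemes the mean-square output error is $C_4=C_3+4G_3$. It is continuous in $\eta$, since $\lambda>0$, so we compute at $\eta=0$.

The second sample then vanishes after the first layer, and we omit it. We have $X_3=3$. BASE gives $\Xh_3=3+s$, hence $C_4^{\base}=1+4\cdot10=41$. With the damped correction, $\Xh_2$ is $(4,0)^\top$ or $(2,10)^\top$, and
\[
\Xh_3=3+\frac{16\,s}{16+\fro{\Xh_2}^2}\in\Bigl\{\frac72,\frac{43}{15}\Bigr\}.
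\]
The error at this layer falls from $1$ to $C_3=\tfrac{241}{1800}$. But the mean rises from $3$ to $\tfrac{191}{60}$, and $G_3=\tfrac{18421}{1800}>10$. Altogether $C_4=41+\tfrac5{72}$. The damped scheme is thus strictly worse than BASE for all sufficiently small $\eta\ne0$.
\end{example}

\section{Limitations and open questions}

\begin{itemize}[leftmargin=*,itemsep=2pt]
\item The hypotheses are those of \cite[Theorem~8]{guo}: a linear network, a fixed calibration input and centred rounding errors. We do not reprove the results of \cite{guo} on ReLU networks or finite codebooks.
\item Example~\ref{ex:damping} uses correlated sign-valued errors. It does not decide the damped comparison for independent uniform dither.
\end{itemize}

\section{Related work}

The correction \eqref{eq:weights} and its contraction of the inherited error come from \cite{qep}. The stochastic model, the formulas \eqref{eq:stepX} and \eqref{eq:stepD}, and the equality in \eqref{eq:C} are in \cite{guo}. The argument closest to ours is the proof of \cite[Corollary~10]{guo}. Under the additional hypothesis $X_lP_l=X_l$ every schedule is unbiased there, so that $G_l=C_l+X_lX_l^\top$ and the error recursion closes. Formula \eqref{eq:mean} shows that without this hypothesis the equality survives as an inequality, in the direction needed for the comparison with BASE.

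That least squares on noisy regressors produces shrinkage is the classical attenuation effect of measurement-error models \cite{fuller}, and \eqref{eq:mean} can be read as a form of it. Order-preserving recursions for second moments are a standard tool for systems with multiplicative noise \cite{bamiehfilo}.

\section{Conclusion}

In a linear network, compensation contracts the inherited error and can only shrink the mean activation. By these two facts the error moment of the corrected scheme satisfies, as an inequality, the recursion that the uncorrected scheme satisfies exactly. Guo's comparison follows by monotonicity.

\paragraph{Use of AI tools.} This note was written by Claude. Its arguments have not been machine-checked.

\begin{thebibliography}{10}\small

\bibitem{qep} Y.~Arai and Y.~Ichikawa. Quantization error propagation: revisiting layer-wise post-training quantization. \emph{NeurIPS}, 2025. arXiv:2504.09629.

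\bibitem{bamiehfilo} B.~Bamieh and M.~Filo. An input-output approach to structured stochastic uncertainty. arXiv:1806.07473, 2018.

\bibitem{gptq} E.~Frantar, S.~Ashkboos, T.~Hoefler and D.~Alistarh. GPTQ: accurate post-training quantization for generative pre-trained transformers. arXiv:2210.17323, 2022.

\bibitem{fuller} W.~A. Fuller. \emph{Measurement Error Models}. Wiley, 1987.

\bibitem{guo} T.~Guo. When does compensating inherited quantization error help? Mean-square guarantees for layer-wise quantization and their limits. arXiv:2610.16020, 2026.

\bibitem{gptaq} Y.~Li et al. GPTAQ: efficient finetuning-free quantization for asymmetric calibration. arXiv:2504.02692, 2025.

\bibitem{watersic} E.~Lifar, S.~Savkin, O.~Ordentlich and Y.~Polyanskiy. WaterSIC: information-theoretically (near) optimal linear layer quantization. arXiv:2603.04956, 2026.

\bibitem{qronostheory} H.~Zhang, S.~Zhang, I.~Colbert and R.~Saab. Provable post-training quantization: theoretical analysis of OPTQ and Qronos. arXiv:2508.04853, 2025.

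\bibitem{spfq} J.~Zhang and R.~Saab. SPFQ: a stochastic algorithm and its error analysis for neural network quantization. arXiv:2309.10975, 2023.

\bibitem{qronos} S.~Zhang, H.~Zhang, I.~Colbert and R.~Saab. Qronos: correcting the past by shaping the future\ldots\ in post-training quantization. arXiv:2505.11695, 2025.

\end{thebibliography}

\end{document}
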